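\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mb}{\boldsymbol}
\newcommand{\bx}{\mb{x}}
\newcommand{\by}{\mb{y}}
\newcommand{\bz}{\mb{z}}
\newcommand{\bw}{\mb{w}}
\newcommand{\bu}{\mb{u}}
\newcommand{\bv}{\mb{v}}
\newcommand{\bh}{\mb{h}}
\newcommand{\bA}{\mb{A}}
\newcommand{\bF}{\mb{F}}
\newcommand{\bH}{\mb{H}}
\newcommand{\bI}{\mb{I}}
\newcommand{\bK}{\mb{K}}
\newcommand{\bM}{\mb{M}}
\newcommand{\bY}{\mb{Y}}
\newcommand{\bmu}{\mb{\mu}}
\newcommand{\bSigma}{\mb{\Sigma}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RN}{R_{\cN}}
\newcommand{\RS}{R_{\cS}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Brac}[1]{\left\lbrace #1 \right\rbrace}
\DeclareMathOperator{\tr}{tr}

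\title{A Short Proof of the Risk Bound for\\ Low Cost Bipartite Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear bipartite ranker can be trained on a random subsample of the positive--negative pairs instead of all of them. Gultekin and Paisley bounded the excess risk of this method under the pairwise squared loss, using a covering argument, McDiarmid's inequality, a vector concentration inequality and the matrix Bernstein inequality. We give a short proof of their theorem that quotes none of these. The excess risk is at most a sum of three moment errors, and these are controlled by two elementary lemmas, both proved in full. The resulting theorem is stronger than the original: the exponent is the same, the covering number disappears, and a smaller subsample suffices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

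In bipartite ranking one learns a score that places positive examples above negative ones. The empirical risk is an average over all positive--negative pairs, so the number of its terms grows quadratically with the data. Gultekin and Paisley \cite{GP} studied the low cost alternative of fitting the ranker to randomly drawn pairs. Their main result, Theorem 3 of \cite{GP}, shows that the number of draws needed for a given accuracy does not grow with the number of available pairs. This paper gives a simpler proof of that result.

\subsection{Problem Setup}

The sample $\cN$ consists of $N_1 \geq 1$ points $\bx_i^1 \sim \cD^1$ and $N_0 \geq 1$ points $\bx_j^0 \sim \cD^0$, all independent. Put $N = N_0+N_1$ and $\rho = N_1/N$. A pair is described by the feature vector
\begin{align*}
\bz_{ij} = \Psi(\bx_i^1,\bx_j^0) \in \mathbb{R}^D, \qquad \norm{\bz_{ij}} \leq b := 2X_*,
\end{align*}
where $\Psi$ is any measurable map obeying this bound. The basic example is $\Psi(\bx^1,\bx^0) = \bx^1-\bx^0$ with inputs of norm at most $X_*$. Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix.

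A weight vector $\bw$ in $\cW = \{\bw : \norm{\bw} \leq W_*\}$ incurs the loss $\frac12(1-\bw^\top\bz)^2$ on a pair with feature $\bz$. With $\bmu = \EX\,\bz_{11}$ and $\bSigma = \EX\,\bz_{11}\bz_{11}^\top$, its risk is
\begin{align}\label{eq:risk}
R(\bw) = \tfrac12 - \bmu^\top\bw + \tfrac12\bw^\top\bSigma\bw .
\end{align}
Let $\bw_\star$ minimize $R$ over $\cW$. The two algorithms of \cite{GP} replace the moments in Eq.\ \eqref{eq:risk} by estimates.
\begin{itemize}
\item \emph{Batch Bipartite Ranking} (BBR) uses the averages $\bmu_N$ and $\bSigma_N$ of $\bz_{ij}$ and $\bz_{ij}\bz_{ij}^\top$ over all $N_1N_0$ pairs. It returns a minimizer $\bw_N \in \cW$ of the resulting risk $\RN$.
\item \emph{Low Cost Bipartite Ranking} (LCBR) draws $\bz_1,\ldots,\bz_S$ independently and uniformly from the $N_1N_0$ pair features, and uses their moments $\bmu_S$ and $\bSigma_S$. It returns a minimizer $\bw_S \in \cW$ of the resulting risk $\RS$.
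\end{itemize}
The moment matrices may be singular, and ties may be broken by any measurable rule.

Let $C_1 = 8X_*^2W_*+4X_*$ and $C_2 = 3X_*^2W_*^2+2X_*W_*$, and let $C_\cS(r)$ be the number of balls of radius $r$ needed to cover the unit sphere. Theorem 3 of \cite{GP} states that if
\begin{align}\label{eq:gp_size}
S \geq \frac{X_*^2W_*^2}{\eps^2}\max\biggl\{ & 800\Bigl(\norm{\bSigma_N}W_*^2+\frac{\eps}{15}\Bigr)\log\frac{4D}{p^\star}, \nonumber\\
& 100\Bigl(\sqrt{2\log(4/p^\star)}+1\Bigr)^2 \biggr\},
\end{align}
then
\begin{align}\label{eq:gp_bound}
P\bigl(R(\bw_S)-R(\bw_\star) \geq \eps\bigr) \leq 2\,C_\cS\Bigl(\frac{\eps}{10C_1}\Bigr)\exp\Brac{-\frac{\eps^2\rho(1-\rho)N}{50C_2^2}} + p^\star .
\end{align}
We prove this with the covering number replaced by $1$. Section \ref{sec:bbr} bounds the error due to the sample. Section \ref{sec:lcbr} adds the error due to subsampling and proves the theorem. Section \ref{sec:rel} compares the argument with earlier work, and Section \ref{sec:con} concludes.

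\medskip
\textbf{Normalization:} Replacing $\bz$ by $W_*\bz$ and $\bw$ by $\bw/W_*$ preserves all risks, as well as $X_*W_*$ and $\norm{\bSigma_N}W_*^2$. In proving our two theorems we therefore take $W_*=1$, so that $C_2 = b+\frac34b^2$.

\medskip
\textbf{Quoted facts:} Besides the inequalities of Jensen, H\"older and Markov, we use two textbook facts. Hoeffding's lemma \cite{Hoeffding} says that $\EX e^{\eta} \leq e^{\EX\eta+c^2/2}$ for a real random variable $\eta \in [-c,c]$. The derivative of the matrix exponential \cite{Bhatia} along $\bM = \bH+t\bA$ is $\frac{d}{dt}e^{\bM} = \int_0^1 e^{\alpha\bM}\bA e^{(1-\alpha)\bM}\,d\alpha$.

\section{Batch Bipartite Ranking (BBR)}
\label{sec:bbr}

We measure the error due to the sample by the oscillation of $R-\RN$,
\begin{align*}
G_\cN := \sup_{\bw,\bu\in\cW}\bigl[(R-\RN)(\bw)-(R-\RN)(\bu)\bigr].
\end{align*}

\textbf{Theorem 1.~} For every $\eps>0$,
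\begin{align}\label{eq:bbr}
P(G_\cN \geq \eps) \leq 2\exp\Brac{-\frac{\eps^2\rho(1-\rho)N}{8C_2^2}} .
\end{align}

Since $\RN(\bw_N) \leq \RN(\bw_\star)$, we have $R(\bw_N)-R(\bw_\star) \leq G_\cN$. Thus Eq.\ \eqref{eq:bbr} also gives the batch bound, Theorem 1 of \cite{GP}, without its covering number. No cover is needed because the loss is affine in $(\bz,\bz\bz^\top)$, so a single vector average controls every $\bw$ at once. The following lemma bounds such averages. It will serve for the subsample as well.

\medskip
\textbf{Lemma 1.~} Let $\bF$ be the average of finitely many functions of independent variables $\xi_1,\ldots,\xi_m$, each function taking values of norm at most $B$ in a Euclidean space. Suppose that at most a fraction $q_k>0$ of the functions depend on $\xi_k$, and put $Q=\sum_k q_k^2$. Then for every $r>0$,
\begin{align*}
P\bigl(\norm{\bF-\EX\bF} \geq r\bigr) \leq 2\exp\Brac{-\frac{r^2}{2B^2Q}} .
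\end{align*}

\textbf{Proof.~} We first show that for a fixed vector $\by$ and a random vector $\bh$ with $\norm{\bh}\leq c$,
\begin{align}\label{eq:cosh}
\EX\cosh\norm{\by+\bh} \leq e^{c^2/2}\cosh\norm{\by+\EX\bh} .
\end{align}
Write $\by = a\bv$ with $\norm{\bv}=1$. Given $\bh$, draw $\eta\in\{-c,c\}$ with mean $\ip{\bv}{\bh}$. Then
\begin{align*}
\norm{\by+\bh}^2 \leq a^2+2a\ip{\bv}{\bh}+c^2 = \EX\bigl[(a+\eta)^2 \mid \bh\bigr].
\end{align*}
The function $\cosh\sqrt{x} = \sum_j x^j/(2j)!$ is increasing and convex for $x \geq 0$. Jensen's inequality, followed by Hoeffding's lemma for $\pm\eta$, gives
\begin{align*}
\EX\cosh\norm{\by+\bh} \leq \EX\cosh(a+\eta) \leq e^{c^2/2}\cosh(a+\EX\eta).
\end{align*}
As $a+\EX\eta = \ip{\bv}{\by+\EX\bh}$, this proves Eq.\ \eqref{eq:cosh}.

Now fix $\lambda>0$ and let $\bF_k = \lambda\,\EX[\bF-\EX\bF \mid \xi_1,\ldots,\xi_k]$. Split $\bF_k = \by+\bh$, where $\bh$ is the contribution of the (uncentered) functions that depend on $\xi_k$, so $\norm{\bh}\leq\lambda Bq_k$. Given $\xi_1,\ldots,\xi_{k-1}$, the remainder $\by$ is constant by independence, and $\bF_k$ has mean $\bF_{k-1}$. Applying Eq.\ \eqref{eq:cosh} conditionally for $k=m,\ldots,1$ yields $\EX\cosh\norm{\bF_m} \leq e^{\lambda^2B^2Q/2}$. By Markov's inequality the probability in question is at most $2e^{-\lambda r+\lambda^2B^2Q/2}$. Take $\lambda = r/(B^2Q)$. $\hfill\square$

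\medskip
\textbf{Proof of Theorem 1.~} Let $\varphi(\bz) = (\bz,\bz\bz^\top/\sqrt2)$, regarded as a vector in $\mathbb{R}^{D+D^2}$. Then
\begin{align*}
\ip{\varphi(\bu)}{\varphi(\bv)} = \bu^\top\bv+\tfrac12(\bu^\top\bv)^2 \geq -\tfrac12 .
\end{align*}
In particular the loss equals $\frac12+\ip{\varphi(-\bw)}{\varphi(\bz)}$, and for $\bu,\bv$ in the unit ball we have $\norm{\varphi(\bu)-\varphi(\bv)}^2 \leq \frac32+\frac32+1 = 4$. If $\bF$ is the average of the $\varphi(\bz_{ij})$, it follows that
\begin{align*}
G_\cN = \sup_{\bw,\bu\in\cW}\ip{\varphi(-\bw)-\varphi(-\bu)}{\EX\bF-\bF} \leq 2\norm{\bF-\EX\bF}.
\end{align*}
Each $\varphi(\bz_{ij})$ has norm at most $b+b^2/\sqrt2 \leq C_2$. A positive point occurs in a fraction $1/N_1$ of the pairs, and a negative point in a fraction $1/N_0$. Apply Lemma 1 with $B=C_2$, $r=\eps/2$ and $Q = 1/N_1+1/N_0 = 1/(\rho(1-\rho)N)$. $\hfill\square$

\section{Low Cost Bipartite Ranking (LCBR)}
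\label{sec:lcbr}

Given $\cN$, the draws $\bz_1,\ldots,\bz_S$ are i.i.d.\ with moments $\bmu_N$ and $\bSigma_N$. Lemma 1 already controls $\bmu_S$. For $\bSigma_S$ we need a bound that scales with $\norm{\bSigma_N}$.

\medskip
\textbf{Lemma 2.~} For every $r>0$,
\begin{align*}
P\bigl(\norm{\bSigma_S-\bSigma_N} \geq r \mid \cN\bigr) \leq 2D\exp\Brac{-\frac{Sr^2}{b^2(4\norm{\bSigma_N}+2r)}} .
\end{align*}

The appendix proves this by differentiating a function of one variable twice. We can now prove the main result. The size $S$ may be chosen as a function of $\cN$, and the probability is over both the sample and the subsample.

\medskip
\textbf{Theorem 2.~} Let $\eps>0$ and $p^\star\in(0,1)$, and suppose that
\begin{align}\label{eq:size}
S \geq \frac{X_*^2W_*^2}{\eps^2}\max\Brac{\bigl(400\norm{\bSigma_N}W_*^2+40\eps\bigr)\log\frac{4D}{p^\star},\ 200\log\frac{4}{p^\star}} .
\end{align}
Then
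\begin{align}\label{eq:lcbr}
P\bigl(R(\bw_S)-R(\bw_\star) \geq \eps\bigr) \leq 2\exp\Brac{-\frac{\eps^2\rho(1-\rho)N}{50C_2^2}} + p^\star .
\end{align}

\textbf{Proof.~} Since $\RS(\bw_S)\leq\RS(\bw_\star)$ and $W_*=1$,
\begin{align}\label{eq:split}
R(\bw_S)-R(\bw_\star) &\leq (R-\RS)(\bw_S)-(R-\RS)(\bw_\star) \nonumber\\
&\leq G_\cN + 2\sup_{\bw\in\cW}\left|\RN(\bw)-\RS(\bw)\right| \nonumber\\
&\leq G_\cN + 2\norm{\bmu_S-\bmu_N} + \norm{\bSigma_S-\bSigma_N} .
\end{align}
Theorem 1, Lemma 1 (with $B=b$ and $Q=1/S$) and Lemma 2 give, in this order,
\begin{align*}
P(G_\cN \geq 2\eps/5) &\leq 2\exp\Brac{-\frac{\eps^2\rho(1-\rho)N}{50C_2^2}}, \\
P\bigl(\norm{\bmu_S-\bmu_N}\geq\eps/5 \mid \cN\bigr) &\leq 2\exp\Brac{-\frac{S\eps^2}{200X_*^2}}, \\
P\bigl(\norm{\bSigma_S-\bSigma_N}\geq\eps/5 \mid \cN\bigr) &\leq 2D\exp\Brac{-\frac{S\eps^2}{X_*^2(400\norm{\bSigma_N}+40\eps)}} .
\end{align*}
By Eq.\ \eqref{eq:size}, each of the last two bounds is at most $p^\star/2$. Outside these three events the right side of Eq.\ \eqref{eq:split} is less than $\eps$. Average over $\cN$ and take a union bound. $\hfill\square$

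\medskip
Theorem 2 contains Theorem 3 of \cite{GP} with its stated constants. Indeed, Eq.\ \eqref{eq:gp_size} implies Eq.\ \eqref{eq:size} term by term, because $800\geq400$, $800/15\geq40$ and $100(\sqrt{2L}+1)^2\geq200L$ for $L \geq 0$. Eq.\ \eqref{eq:lcbr} implies Eq.\ \eqref{eq:gp_bound} because a covering number is at least $1$. This holds whether $C_\cS$ refers to the unit sphere, as defined in \cite{GP}, or to $\cW$, which is the set covered in the proof there.

\section{Related Work}
\label{sec:rel}

The algorithms, the theorem, and the idea of controlling the subsample through its first two moments are due to Gultekin and Paisley \cite{GP}. Their proof obtains uniform convergence of $\RN$ from a Lipschitz estimate, a cover and McDiarmid's inequality. It then compares $\RN(\bw_S)$ with $\RN(\bw_N)$ in an intermediate theorem, quoting a vector concentration inequality and the matrix Bernstein inequality, and finally passes from $\bw_S$ to $\bw_\star$ through $\bw_N$. Here the map $\varphi$ replaces the Lipschitz estimate and the cover, Lemma 1 handles both stages of sampling, and Eq.\ \eqref{eq:split} bypasses $\bw_N$. We neither use nor reprove the intermediate theorem. We also note that the appendix of \cite{GP} applies its vector inequality with the norm bound $X_*$, although a pair feature can have norm $2X_*$. We use $2X_*$ throughout, so the constants in Eq.\ \eqref{eq:gp_size} are valid nonetheless.

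Risk minimization over subsampled pairs, and the split into a sampling error and a subsampling error, appear earlier in Cl\'emen\c{c}on, Colin and Bellet \cite{CCB}, who give bounds for VC classes. Davy, Cl\'emen\c{c}on and Laclau \cite{DCL} treat nonuniform sampling designs using covering numbers. The effective sample size $\rho(1-\rho)N$ appears in the AUC bounds of Agarwal et al.\ \cite{Agarwal}. The map $\varphi$ is the feature map of a quadratic kernel, and bounding a supremum by a distance between mean embeddings is a standard device \cite{Gretton}.

Both lemmas are inequalities of a known kind. In Lemma 1, the potential $\cosh\norm{\cdot}$ is taken from Pinelis \cite{Pinelis}, and the variables are revealed one at a time as in the method of bounded differences \cite{McDiarmid}. The comparison with the scalar $\eta$ is in the spirit of the dimension reduction of Kallenberg and Sztencel \cite{KS}. It lets us avoid centering $\bh$, which could double its norm bound.

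Lemma 2 is a form of Rudelson's covariance estimate \cite{Rudelson, Oliveira}. The trace exponential method is due to Ahlswede and Winter \cite{AW}, and compensated sums like the one in our appendix are used by Tropp \cite{TroppFreedman}. The one-step bound in Eq.\ \eqref{eq:step} is a known consequence of either the Golden--Thompson inequality or Lieb's concavity theorem, the latter being the basis of the usual proof of the matrix Bernstein inequality \cite{Tropp}. We derive it instead from the differential inequality $f''\leq f'$. We do not know a source for this derivation, though it may be folklore. A different route that avoids Lieb's theorem uses exchangeable pairs \cite{Mackey}.

\section{Conclusion}
\label{sec:con}

The risk bound for LCBR follows from the decomposition in Eq.\ \eqref{eq:split} and two one-step inequalities, Eq.\ \eqref{eq:cosh} for vectors and Eq.\ \eqref{eq:step} for matrices. The argument applies to every bounded pair feature $\Psi$. It also shows that the required number of data points does not depend on the dimension, which enters only through the logarithm in the subsample size.

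\section{Appendix: Proof of Lemma 2}

We condition on $\cN$ throughout. Dividing the $\bz_s$ by $b$ and $r$ by $b^2$, we may assume $b=1$.

Fix a symmetric matrix $\bH$ and a vector $\bz$ with $\norm{\bz}\leq1$. Let $\bM = \bH+t\bz\bz^\top$ and $f(t) = \tr e^{\bM}$. H\"older's inequality in an eigenbasis of $\bM$ gives $\bz^\top e^{\alpha\bM}\bz \leq (\bz^\top e^{\bM}\bz)^\alpha$ for $0<\alpha<1$. Therefore
\begin{align*}
f'(t) = \bz^\top e^{\bM}\bz, \qquad
f''(t) = \int_0^1 \bigl(\bz^\top e^{\alpha\bM}\bz\bigr)\bigl(\bz^\top e^{(1-\alpha)\bM}\bz\bigr)\,d\alpha \leq f'(t).
\end{align*}
So $e^{-t}f'(t)$ is nonincreasing, and hence $f(t)-e^tf'(0)$ is largest at $t=0$. That is, for every real $t$,
\begin{align*}
\tr e^{\bH+t\bz\bz^\top} \leq \tr e^{\bH} + (e^t-1)\,\bz^\top e^{\bH}\bz .
\end{align*}
Take the expectation with $\bz=\bz_s$, and put $\bK = (e^t-1)\bSigma_N$. In an orthonormal eigenbasis of $\bH$ we obtain
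\begin{align}\label{eq:step}
\EX\tr e^{\bH+t\bz_s\bz_s^\top} \leq \sum_{i} e^{H_{ii}}(1+K_{ii}) \leq \sum_i e^{H_{ii}+K_{ii}} \leq \tr e^{\bH+\bK} .
\end{align}
The last step is Jensen's inequality $e^{A_{ii}}\leq(e^{\bA})_{ii}$ for a symmetric matrix $\bA$.

Let $\bY_s = \sum_{k\leq s}(t\bz_k\bz_k^\top-\bK)$. Applying Eq.\ \eqref{eq:step} conditionally with $\bH = \bY_{s-1}-\bK$ shows that $\EX\tr e^{\bY_s}\leq\EX\tr e^{\bY_{s-1}}$. Hence $\EX\tr e^{\bY_S}\leq D$. For $|t|\leq1$ we have $0\leq e^t-1-t\leq t^2$, so
\begin{align*}
\bY_S/S \succeq t(\bSigma_S-\bSigma_N) - t^2\norm{\bSigma_N}\bI .
\end{align*}
Set $\theta = r/(2\norm{\bSigma_N}+r)$, so that $\theta \leq 1$ and $\theta\norm{\bSigma_N}\leq r/2$. If $\norm{\bSigma_S-\bSigma_N}\geq r$, then for at least one of the two choices $t=\pm\theta$ the matrix $\bY_S$ has an eigenvalue of at least $S\theta r/2$, and so $\tr e^{\bY_S}\geq e^{S\theta r/2}$. By Markov's inequality and a union bound, this has probability at most $2De^{-S\theta r/2}$, which is the stated bound. $\hfill\square$

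\end{document}
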